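\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{\small\bf Theorem}
\newtheorem{lem}{\small\bf Lemma}
\newtheorem{rem}{\small\bf Remark}
\newtheorem{exam}{\small\bf Example}
\newtheorem{defi}{\small\bf Definition}
\newenvironment{pr}[1]{\noindent{\small\bf #1:}}{\ \mbox{Q.E.D.}\bigskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\sech}{sech}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf The number of modes\\ of the discrete Cauchy likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the integer-valued Cauchy family centred at zero, the maximum
likelihood estimator of the scale is known to be unique. We show that
uniqueness does not extend to an unknown real centre, in contrast with
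Copas's theorem for the continuous family. Among integer samples of size
$n$ that are not split equally between two values, the largest number of
local maxima of the location-scale likelihood is
$\pi^{-1}(\log n+\gamma_n\log\log n)+O(1)$, where $\gamma_n=7/2$ for even
$n$ and $\gamma_n=3/2$ for odd $n$. The likelihood is unimodal if no value
makes up more than a tenth of the sample.
\end{abstract}

\section{Introduction and summary}
\label{sec.1}

Following a suggestion of Cacoullos, Papadatos \cite{Pa} studied the
probability mass functions (p.m.f.'s)
\be
\label{cc}
\frac{\tanh(\lambda\pi)}{\pi}\,\frac{\lambda}{\lambda^2+k^2},
\qquad k\in\Z,\ \ \lambda>0,
\ee
and found that they have much in common with the Cauchy densities. In
particular, his Theorem 3(iii) shows that for every sample the likelihood
has a single peak in $[0,\infty)$, so that the maximum likelihood
estimator (MLE) of $\lambda$ is unique.

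More is true in the continuous case. Copas \cite{Co} proved that the
{\it joint} likelihood of location and scale is unimodal, provided that
every value occurs in fewer than half of the observations. If $k$ is
replaced by $k-\mu$ in (\ref{cc}), with $\mu\in\R$ unknown, and the
constant is adjusted, two questions arise:
\begin{itemize}
\item[(A)] Is the MLE of $(\mu,\lambda)$ unique under Copas's condition?
\item[(B)] If not, how many local maxima ({\it modes}) can $n$
observations produce?
\end{itemize}

The continuous problem is well understood. McCullagh \cite{Mc} treated
$\mu+i\lambda$ as one complex parameter and exploited the action of the
M\"obius group. Unimodality follows from concavity along hyperbolic
geodesics (\cite{AMR}, \cite{FR}, \cite{Se}), and also from Schwarz's lemma
\cite{OO}. We borrow both the complex parameter and the geodesic
concavity. When the scale is {\it known}, spurious modes do occur, and
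Reeds \cite{Re} showed that under the model their number is asymptotically
Poisson with mean $1/\pi$. The modes studied here have a different source,
namely the normalizing constant, which is periodic in $\mu$. We know of no
earlier result on (A) or (B).

Section \ref{sec.2} answers (A) in the negative, and shows that Copas's
conclusion does hold when all relative frequencies are at most $1/10$
(Theorem \ref{theo.1}). In Section \ref{sec.3} we prove that the number of
modes below any fixed scale is bounded, uniformly over all samples (Theorem
\ref{theo.2}). Section \ref{sec.4} contains the main result, Theorem
\ref{theo.3}, which answers (B) up to an additive constant. Apart from the
samples that are split equally between two values, for which we also give
the count, the largest number of modes is
\[
\frac{\log n}{\pi}+\frac{7\log\log n}{2\pi}+O(1)\ \ (n\mbox{ even}),
\qquad
\frac{\log n}{\pi}+\frac{3\log\log n}{2\pi}+O(1)\ \ (n\mbox{ odd}).
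\]
The lower bounds come from explicit samples satisfying Copas's condition.

\section{The location-scale family and its likelihood}
\label{sec.2}

Throughout, $z=\mu+i\lambda$, $u=2\pi\lambda$, $q=e^{2\pi iz}$ and
$\kappa(\lambda)=u/\sinh u$, with $\kappa(0)=1$. The partial fraction
expansion of the cotangent gives, for $\lambda>0$,
\[
\sum_{k\in\Z}\frac{\lambda}{|z-k|^2}=-\Im(\pi\cot\pi z)
=\frac{\pi\sinh u}{2|\sin\pi z|^2}
=\frac{\pi\sinh u}{\cosh u-\cos2\pi\mu}.
\]

\begin{defi}\rm
The discrete Cauchy location-scale family consists of the p.m.f.'s
\[
f_z(k)=\kappa(\lambda)\left|\frac{\sin\pi z}{\pi(z-k)}\right|^2,
\qquad k\in\Z,\ \ \mu\in\R,\ \ \lambda\geq0,
\]
where $f_k(k)=1$ by continuity.
\end{defi}

For $\mu=0$ this is (\ref{cc}). The theorems below remain true if the
boundary $\lambda=0$ is left out.

Let $w_k$ be the relative frequency of $k$ in a sample $X_1,\ldots,X_n$.
The log-likelihood divided by $n$ is
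\be
\label{ell}
\ell(z)=\log\kappa(\lambda)+\log|\sin\pi z|^2
-\sum_kw_k\log\frac{|z-k|^2}{1+k^2}+\mbox{const}.
\ee
We regard $\ell$ as a real-analytic function on $\C\setminus\Z$, even in
$\lambda$. A {\it stationary point} is a zero of its gradient. A {\it mode}
is a local maximum point of the likelihood in $\lambda\geq0$. Since
$f_z(k)\to0$ as $z\to\infty$, an MLE always exists. An integer is a mode
only if all observations are equal to it, and every other mode is
stationary. At real noninteger points, $\ell_{\mu\lambda}=0$ and
\be
\label{axis}
\ell_{\mu\mu}=-2\sum_k\frac{1-w_k}{(\mu-k)^2}<0,\qquad
\frac{\ell_{\lambda\lambda}}{2}=\frac{\pi^2}{\sin^2\pi\mu}
-\frac{2\pi^2}{3}-\sum_k\frac{w_k}{(\mu-k)^2}.
\ee

\begin{lem}
\label{lem.1}
At every mode, and at every stationary point with $\lambda>0$,
\[
\sum_kw_kf_z(k)\geq h(u):=\frac1u\,\frac{d}{du}\Big(u\coth\frac u2\Big)
=\sum_{j=1}^\infty\frac{32\pi^2j^2}{(u^2+4\pi^2j^2)^2}.
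\]
The function $h$ is positive and decreasing, and $h(0)=1/3$.
\end{lem}
\begin{pr}{Proof}
For $\lambda>0$, the equation $\ell_\lambda=0$ reads
\[
\sum_kw_kf_z(k)=\frac1u\,\frac{\partial}{\partial u}
\left\{u\coth\frac u2-(1+\cos2\pi\mu)\frac{u}{\sinh u}\right\},
\]
and $u/\sinh u$ decreases. At a real noninteger mode,
$\ell_{\lambda\lambda}\leq0$ and (\ref{axis}) show that the sum is at least
$1-\frac23\sin^2\pi\mu\geq\frac13$. At an integer mode it equals $1$. The
series for $h$ comes from the partial fractions of $\coth$.
\end{pr}

For $\lambda>0$ we have $\ell=\ell_0+E$, where
\be
\label{split}
\ell_0=\sum_kw_k\log\frac{\lambda}{\pi|z-k|^2},\qquad
E=\log\frac{|1-q|^2}{1-|q|^2}
=\sum_{j=1}^\infty\frac{|q|^{2j}-2\Re q^j}{j}.
\ee
Here $\ell_0$ is the continuous Cauchy log-likelihood, and $E$ does not
depend on the data.

We shall differentiate both parts along geodesics of the metric
$|dz|/\lambda$. These are the vertical lines and the semicircles centred on
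$\R$, so on a geodesic segment $\lambda$ is smallest at an endpoint. The
map $\omega_z(v)=(v-z)/(v-\bar z)$ takes the upper half-plane onto the unit
disc, and for real $j,k$,
\be
\label{chord}
|\omega_z(k)-1|=\frac{2\lambda}{|k-z|},\qquad
|\omega_z(j)-\omega_z(k)|=\frac{2\lambda|j-k|}{|j-z|\,|k-z|}.
\ee
The unit-speed geodesic with $z(0)=z$ and $z'(0)=i\lambda\eta$, $|\eta|=1$,
is mapped to $\eta\tanh(t/2)$. Define $\theta_k\in[0,\pi]$ and
$t_k\in[-\infty,\infty]$ by
$\cos\theta_k=\tanh t_k=\Re(\bar\eta\,\omega_z(k))$. By the invariance of
the Poisson kernel, $\Im z(t)/|z(t)-k|^2$ is proportional to
$(\cosh t-\cos\theta_k\sinh t)^{-1}$. Hence, along the geodesic,
\be
\label{geo}
\ell_0'(t)=-\sum_kw_k\tanh(t-t_k),\qquad
\ell_0''(t)=-\sum_kw_k\sech^2(t-t_k).
\ee
At $t=0$ these derivatives are $\sum w_k\cos\theta_k$ and
$-\sum w_k\sin^2\theta_k$. Since $|z'|=|z''|=\lambda$ on a unit-speed
geodesic, termwise differentiation in (\ref{split}) gives, for $u\geq9.9$,
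\be
\label{Eb}
|E'|\leq2.1\,ue^{-u},\qquad |E''|\leq2.3\,u^2e^{-u},
\ee
and also
\be
\label{E2}
E''(0)=-2u^2e^{-u}\big\{\Re(\eta^2e^{2\pi i\mu})+O(1/u)\big\}.
\ee
As $\eta$ is arbitrary, every stationary point with $u\geq9.9$ satisfies
\be
\label{bary}
\Big|\sum_kw_k\,\omega_z(k)\Big|\leq2.1\,ue^{-u}.
\ee

\begin{theo}
\label{theo.1}
If $w_k\leq1/10$ for all $k$, then the likelihood has exactly one mode,
and this mode has $\lambda>0$.
\end{theo}
\begin{pr}{Proof}
We have $\sum w_kf_z(k)\leq1/10<h(9.9)$, so all modes have $u>9.9$ by Lemma
\ref{lem.1}. Suppose there are two. On the geodesic segment joining them,
$\ell$ attains its minimum at an interior point $z$, where $u>9.9$,
$\ell'=0$ and $\ell''\geq0$. By (\ref{geo}) and (\ref{Eb}),
\[
\Big|\sum w_k\cos\theta_k\Big|<0.002,\qquad
\sum w_k\sin^2\theta_k\leq2.3\,u^2e^{-u}.
\]
Orient the geodesic so that $\Re\eta\leq0$, and put
$\delta=1/(3\lambda)<0.22$. At most one integer $k$ has
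$|\omega_z(k)-\eta|\leq\delta$. Indeed, by (\ref{chord}), the images of two
such integers would be at least $(\sqrt2-\delta)^2/(2\lambda)>2\delta$
apart. Every other integer has $2(1-\cos\theta_k)\geq\delta^2$, and so
$(1+\cos\theta_k)/2\leq\delta^{-2}\sin^2\theta_k$. Therefore
\[
0.499\leq\sum w_k\frac{1+\cos\theta_k}{2}
\leq0.1+\frac{20.7}{4\pi^2}\,u^4e^{-u}<0.36,
\]
a contradiction.
\end{pr}

Some restriction beyond that of Copas is necessary.

\begin{exam}\rm
\label{ex.1}
Take ten observations at $-1$, ten at $1$ and one at $0$. The likelihood is
proportional to $e^{F}$, where
\[
F(z)=20\log\frac{2\lambda}{|z^2-1|}+\log\frac{\lambda}{|z|^2}+21E(z).
\]
On the axis $\mu=0$ we have $E=\log\tanh\pi\lambda<0$, and the sum of the
other two terms is largest at $\lambda^2=19/21$, where it is less than
$0.026$. On the other hand,
$F(e^{i\pi/3})>\log(\sqrt3/2)+42e^{-\pi\sqrt3}>0.038$. Thus no MLE has
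$\mu=0$. By the symmetry $\mu\mapsto-\mu$, there are at least two
{\it global} maximum points.
\end{exam}

\section{The modes of bounded scale}
\label{sec.3}

For small $\lambda$ the term $E$ is not a small perturbation, and we argue
by compactness. To this end we allow in (\ref{ell}) all weights from the
set
\[
{\cal W}=\Big\{w:\ w_k\geq0,\ \sum_kw_k\leq1\Big\},
\]
which is compact under pointwise convergence. Formulae (\ref{axis}), and
the assertion of Lemma \ref{lem.1} on stationary points, hold for
$w\in{\cal W}$ with the same proofs. By (\ref{axis}), there is at most one
real stationary point between consecutive integers.

\begin{lem}
\label{lem.2}
There is $r_0\in(0,1/4)$ such that, for all $w\in{\cal W}$ and $j\in\Z$,
the set $0<|z-j|<r_0$ contains at most four stationary points.
\end{lem}
\begin{pr}{Proof}
Let $j=0$. It suffices to show that at most one of them has $\lambda>0$.
Use the coordinates $\mu$ and $\tau=\log\rho$, where $\rho=|z|^2$. With
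$\varepsilon=1-w_0$, $Q_k=k^2-2k\mu+\rho$ and $U=\sum_{k\neq0}1/Q_k$,
\[
\ell=\varepsilon\tau-\sum_{k\neq0}w_k\log\frac{Q_k}{k^2}
-\log(1+\rho U)+\mbox{const}.
\]
The right side makes sense for all small $|\mu|$ and $\rho>0$, whether or
not $\rho>\mu^2$. At $\mu=\rho=0$ we have $U=\pi^2/3$, $U_\mu=0$ and
$U_{\mu\mu}=8\pi^4/45>17$. Let $o(1)$ refer to $(\mu,\rho)\to0$, uniformly
in $w$. Then
\[
\ell_\tau=\varepsilon(1+o(1))-\rho(\pi^2/3+o(1)).
\]
For small $r_0$, the stationary points in question therefore lie in the
region $|\mu|<r_0$, $\varepsilon/4\leq\rho<r_0^2$, which is convex in
$(\mu,\tau)$. In this region,
\[
\ell_{\tau\tau}=-\rho\big(\pi^2/3+o(1)\big),\qquad
\ell_{\mu\tau}=o(\rho),\qquad
\ell_{\mu\mu}\leq4\varepsilon-17\rho+o(\rho)\leq-\rho+o(\rho).
\]
So $\ell$ is strictly concave there if $r_0$ is small enough.
\end{pr}

\begin{lem}
\label{lem.3}
For $w\in{\cal W}$, the equations $\ell_\mu=\ell_{\lambda\lambda}=0$ have
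at most one solution in $\R\setminus\Z$.
\end{lem}
\begin{pr}{Proof}
A solution $x$ satisfies
\be
\label{mom}
\sum_k\frac{w_k}{x-k}=\pi\cot\pi x,\qquad
\sum_k\frac{w_k}{(x-k)^2}=\frac{\pi^2}{\sin^2\pi x}-\frac{2\pi^2}{3}.
\ee
Let $\delta$ be the distance from $x$ to $\Z$, let $v=\pi\delta$, and let
$m$ be the total weight of the two integers next to $x$. All other integers
are at least $3\delta$ away from $x$. Since $v^2/\sin^2v$ has nonnegative
Taylor coefficients, the second equation gives
\[
m+\frac{1-m}{9}\geq\frac{v^2}{\sin^2v}-\frac{2v^2}{3}
\geq1-\frac{v^2}{3}+\frac{v^4}{15}\geq\frac{7}{12},
\]
whence $m>1/2$. Two solutions must therefore lie in adjacent unit
intervals, say $-1<x_1<0<x_2<1$. For $|x|<1$ put
\[
A_\pm(x)=1-\sum_kw_k+\sum_{k\neq0}w_k\frac{k(k\pm1)}{(k-x)^2},\qquad
N(x)=\sum_{k\neq0}\frac{k(k+1)}{(k-x)^4}.
\]
Differentiating $\sum(x-k)^{-2}=\pi^2/\sin^2\pi x$ shows that (\ref{mom})
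also holds with $f_x(k)$ in place of $w_k$. Moreover,
$k(k\pm1)/(k-x)^2-1$ is a linear combination of $(x-k)^{-1}$ and
$(x-k)^{-2}$. It follows that $A_\pm(x)=\pi^{-2}\sin^2(\pi x)N(\pm x)$ at
$x=x_1,x_2$. At these two points, $(1-x)^2A_+(x)-(1+x)^2A_-(x)$ thus has
the sign of the odd function
\[
\Phi(x)=(1-x)^2N(x)-(1+x)^2N(-x).
\]
But $(1-x)^2A_+-(1+x)^2A_-$ is nonincreasing in $(-1,1)$, because for
$k\neq0$ the ratio $(1-x)/|k-x|$ is nonincreasing and $(1+x)/|k-x|$ is
nondecreasing. We get a contradiction once we show that $\Phi>0$ in
$(0,1)$.

Write $N(x)=2(1-x)^{-4}+B(x)$, where
\[
B(x)=\sum_{k=2}^\infty\left\{\frac{k(k+1)}{(k-x)^4}
+\frac{k(k-1)}{(k+x)^4}\right\}.
\]
The function $B$ is convex in $[-1,1]$, with $B(0)=\pi^2/3-2$ and
$B(-1)=\pi^2/3-1/8$. For $0<x<1$ we thus have $B(-x)\leq1.3+2x$. Also,
$B(x)\geq B(-x)$ term by term. Consequently,
\[
\Phi(x)\geq\frac{8x}{(1-x^2)^2}-4xB(-x)\geq4x\,(0.7-2x+4x^2)>0,
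\]
as required.
\end{pr}

\begin{lem}
\label{lem.4}
For $w\in{\cal W}$, every stationary point is isolated.
\end{lem}
\begin{pr}{Proof}
By (\ref{ell}), $\ell_{\mu\mu}+\ell_{\lambda\lambda}=(\log\kappa)''<0$.
Hence, near a stationary point, one of the equations $\ell_\mu=0$,
$\ell_\lambda=0$ defines an analytic arc, by the implicit function theorem.
On this arc the other derivative is an analytic function of one variable,
so the stationary set is locally a point or the whole arc. In view of Lemma
\ref{lem.2}, the nonisolated stationary points form a one-dimensional
manifold $\Gamma$ without boundary, closed in $\C$. Its nonreal points are
dense in it.

We claim that $\Gamma$ is bounded. By Lemma \ref{lem.1}, $\mu$ is bounded
on any part of $\Gamma$ where $\lambda$ is bounded. Suppose, then, that
$\lambda\to\infty$ along a sequence of stationary points. The first two
terms of (\ref{ell}) add up to $\log(\pi\lambda)+E$, so
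$\partial\ell/\partial z=0$ gives $2i\lambda\sum w_k/(z-k)\to1$. Put
$m=\sum w_k$. By dominated convergence, $2i\lambda m/z\to1$, which forces
$m=1/2$. The equation $\ell_\lambda=0$ now becomes
\[
2\sum_kw_k\frac{(\mu-k)^2}{|z-k|^2}=-\lambda E_\lambda
=-2ue^{-u}\big(\cos2\pi\mu+o(1)\big).
\]
The left side is nonnegative, so $\mu$ is eventually at distance at least
$1/5$ from $\Z$. Then the left side is at least $1/(1+25\lambda^2)$, while
the right side is exponentially small. This proves the claim.

If $\Gamma$ is not empty, it therefore contains a simple closed curve. The
gradient vanishes on the curve and the Laplacian is negative, so by Green's
formula the curve must enclose an integer. Hence it meets $\R$ in at least
two points. At each of them the Hessian is singular, and (\ref{axis}) gives
$\ell_{\lambda\lambda}=0$. This contradicts Lemma \ref{lem.3}.
\end{pr}

\begin{theo}
\label{theo.2}
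For each $\lambda_0>0$ there is a constant $C(\lambda_0)$ such that every
sample, of any size, has at most $C(\lambda_0)$ modes with
$\lambda\leq\lambda_0$.
\end{theo}
\begin{pr}{Proof}
Put $h_0=h(2\pi\lambda_0)$, and choose $D$ such that $f_z(k)\leq h_0/2$
whenever $0\leq\lambda\leq\lambda_0$ and $|k-\mu|>D$. By Lemma \ref{lem.1},
a mode with $\lambda\leq\lambda_0$ requires weight at least $h_0/2$ in
$[\mu-D,\mu+D]$. So these modes lie in a bounded number of rectangles
$[j,j+1]\times[0,\lambda_0]$. Let $K$ be the rectangle with $j=0$, minus
the open discs of radius $r_0$ about $0$ and $1$. By translation and Lemma
\ref{lem.2}, it suffices to bound the number of stationary points in $K$,
uniformly in $w\in{\cal W}$.

Suppose that this number tends to infinity along a sequence $w^{(m)}$,
which we may take to converge pointwise to some $w\in{\cal W}$. Fix a point
of $K$. The gradient of $\log\{(\mu-k)^2+\lambda^2\}$ is $O(1/|k|)$ as
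$|k|\to\infty$, so the gradients of the functions $\ell^{(m)}$ converge to
that of $\ell$ uniformly in a complex neighbourhood of the point.

If the point is not stationary for $\ell$, some neighbourhood of it
contains no stationary point of $\ell^{(m)}$ for large $m$. If it is
stationary, assume for definiteness that $\ell_{\lambda\lambda}\neq0$
there; otherwise interchange the variables. By Rouch\'e's theorem, for
large $m$ the equation $\ell^{(m)}_\lambda=0$ is equivalent in a fixed
bidisc to $\lambda=\varphi_m(\mu)$, with holomorphic
$\varphi_m\to\varphi$. The functions $\ell^{(m)}_\mu(\mu,\varphi_m(\mu))$
converge to $\ell_\mu(\mu,\varphi(\mu))$, which is not identically zero by
Lemma \ref{lem.4}. By Hurwitz's theorem they have a bounded number of zeros
near the point. Finitely many such neighbourhoods cover $K$, and we have a
contradiction.
\end{pr}

\section{The largest number of modes}
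\label{sec.4}

Call a sample {\it balanced} if $w_a=w_b=1/2$ for two integers $a<b$. For
$n\geq3$, let $M(n)$ be the supremum of the number of modes over all
samples of size $n$ that are not balanced. Set
\[
L=\frac{\log n+\gamma\log\log n}{2\pi},\qquad
\gamma=\gamma_n=\begin{cases}7/2,& n\mbox{ even},\\ 3/2,& n\mbox{ odd}.\end{cases}
\]

\begin{theo}
\label{theo.3}
In the following, each $O(1)$ is bounded by an absolute constant.
\smallskip

\noindent
{\rm (i)} $M(n)=2L+O(1)$.
\smallskip

\noindent
{\rm (ii)} Let $n$ be large and $R=\lfloor L\rfloor-2$. For even $n$, place
$n/2-1$ observations at each of $\pm R$ and one at each of $\pm(R+1)$. For
odd $n$, place $(n-1)/2$ observations at each of $\pm R$ and one at $0$.
These samples have $2L+O(1)$ modes, although $w_k<1/2$ for all $k$.
\smallskip

\noindent
{\rm (iii)} A balanced sample with values $a<b$ has $b-a+O(1)$ modes.
\end{theo}

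By (iii), two observations can already give arbitrarily many modes, which
is why balanced samples are excluded from $M(n)$.

The idea of the proof is as follows. For a balanced sample, $\ell_0$ is
maximal on the whole semicircle with diameter $[a,b]$, as Copas noticed.
The term $E\approx-2e^{-2\pi\lambda}\cos2\pi\mu$ breaks this ridge into one
peak for each unit of $\mu$. Any imbalance tilts or bends the ridge and
erases the peaks with large $\lambda$. The two values of $\gamma$ reflect
how flat $n$ integers can make the top of the ridge.

Three lemmas are needed. From now on $\lambda_0$ is a sufficiently large
absolute constant. No implied constant depends on the sample, and only the
additive $O(1)$ terms in counts and lengths may depend on $\lambda_0$.

\begin{lem}
\label{lem.5}
{\rm (i)} If $w_a\geq2/5$, the strip
$S_a=\{|\mu-a|\leq1/10,\ \lambda\geq\lambda_0\}$ contains at most one
stationary point.
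\smallskip

\noindent
{\rm (ii)} Let $z_1\neq z_2$ be stationary points with
$\Im z_2\geq\Im z_1=\Lambda\geq\lambda_0$, and suppose that $z_1$ lies in
none of the strips in {\rm (i)}. Then, for two distinct integers $a,b$,
\be
\label{near}
\varepsilon:=|w_a-1/2|+|w_b-1/2|\leq e^{-6\Lambda}.
\ee
\end{lem}
\begin{pr}{Proof}
(i) The strip is geodesically convex, so it is enough to show that
$\ell''<0$ at each of its points, in each direction $\eta$. If $\arg\eta$
is within $\pi/10$ of $\pi\Z$, then
$\Re(\eta^2e^{2\pi i\mu})\geq\cos(2\pi/5)>0$. So $E''<0$ by (\ref{E2}),
while $\ell_0''\leq0$. Otherwise, since $\omega_z(a)=-1+O(1/\lambda)$, we
have $\ell_0''\leq-\frac25\sin^2(\pi/20)$, and this outweighs $E''$.

(ii) Put $\xi=\Lambda^2e^{-2\pi\Lambda}$, and follow the geodesic from
$z_1$ (at $t=0$) to $z_2$ (at $t=d$). It stays in $\lambda\geq\Lambda$, so
by (\ref{Eb}),
\[
-\int_0^d\ell_0''(t)\,dt=E'(d)-E'(0)=O(\xi\min\{d,1\}).
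\]
By (\ref{geo}), $|\ell_0''(t)|\geq e^{-2}|\ell_0''(0)|$ for $0\leq t\leq1$.
Together with (\ref{bary}), this gives at $z_1$
\[
\sum w_k\sin^2\theta_k=O(\xi),\qquad \sum w_k\cos\theta_k=O(\xi).
\]
Write $\omega=\omega_{z_1}$ and $\delta=\Lambda^{-6}$, and let $I_\pm$ be
the set of integers with $|\omega(k)\mp\eta|\leq\delta$. Outside these two
sets $\sin^2\theta_k\geq\delta^2/2$, so their total weight is
$1-O(\xi/\delta^2)$. As $1-|\cos\theta|\leq\sin^2\theta$, their weights
differ by $O(\xi/\delta^2)$. Each weight is thus
$1/2+O(\Lambda^{14}e^{-2\pi\Lambda})$. Since $2\pi>6$, it remains to show
that each set consists of a single integer.

If $|k-z_1|\leq\Lambda^3$ and $j\neq k$, then (\ref{chord}) gives
\[
|\omega(j)-\omega(k)|\geq\frac{2\Lambda}{\Lambda^3(1+\Lambda^3)}>2\delta,
\]
so such a $k$ is alone in its set. One of $\pm\eta$ has nonpositive real
part. A member $a$ of the corresponding set has $|\omega(a)-1|\geq1$, that
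is, $|a-z_1|\leq2\Lambda$, and so it is alone. Let $b$ belong to the other
set. If $|b-z_1|>\Lambda^3$, then $|\omega(b)-1|<2\Lambda^{-2}$, and
\[
\frac{2|a-\Re z_1|}{|a-z_1|}=|\omega(a)+1|\leq2\Lambda^{-2}+2\delta.
\]
This gives $|a-\Re z_1|\leq4/\Lambda$ and puts $z_1$ in $S_a$, contrary to
the hypothesis. Hence $b$ is alone as well.
\end{pr}

In the next two lemmas, $a<b$ and $\Lambda\geq\lambda_0$ are assumed only
to satisfy (\ref{near}). Put $R=(b-a)/2$, and write the geodesic from $a$
to $b$ as $z(t)=x(t)+iy(t)$, where
\[
x=\frac{a+b}{2}+R\tanh t,\qquad y=R\sech t.
\]
With $\alpha=\arcsin(\tanh t)$ we have $z'=ye^{-i\alpha}$, $x'=y^2/R$ and
$\alpha'=y/R$. The slope of $\ell_0$ along this geodesic is
\be
\label{g}
g(t)=-\sum_kw_k\tanh(t-t_k),\qquad t_k=\log\left|\frac{k-a}{b-k}\right|,
\ee
where $t_a=-\infty$ and $t_b=\infty$. Let
\[
T=\{t:\lambda_0-1<y<\Lambda+1\},\qquad
T^*=\{t\in T:a+\tfrac1{20}\leq x\leq b-\tfrac1{20}\}.
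\]
Each of these sets is a union of at most two intervals. The {\it width} of
a set $J$ of $t$-values is the length of its image $x(J)$.

\begin{lem}
\label{lem.6}
There is a smooth function $P$ on $T$ with the following properties.
\smallskip

\noindent
{\rm (i)} We have
\be
\label{P}
P'=g+4\pi ye^{-2\pi y}\sin(2\pi x-\alpha)+r,
\ee
where $r$ and its first three derivatives are $O(e^{-12y})$.
\smallskip

\noindent
{\rm (ii)} Each local maximum point $t$ of $P$ yields a mode within
distance $1/20$ of $z(t)$, and different $t$'s yield different modes. Every
mode with $\lambda_0\leq\lambda\leq\Lambda$ arises in this way.
\end{lem}
\begin{pr}{Proof}
Introduce coordinates $t\in\R$, $|s|<\pi/2$ in the upper half-plane by
$(z-a)/(b-z)=e^\zeta$, $\zeta=t+i(s+\pi/2)$. Thus,
\[
z(t,s)-\frac{a+b}2=R\tanh\frac\zeta2
=R\,\frac{\sinh t+i\cos s}{\cosh t-\sin s},
\]
and $z(t,0)=z(t)$. The invariance of the Poisson kernel gives
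$\ell_0=\log\cos s+V+\mbox{const}$, where, for suitable signs $\sigma_k$,
\[
V=(w_b-w_a)t-\sum_{k\neq a,b}w_k\log\big(\cosh(t-t_k)+\sigma_k\sin s\big).
\]
For $|s|\leq1/2$, the partial derivatives of any fixed positive order are
$O(\varepsilon)$ for $V$, and $O(y(t))$ for $z(t,s)$. In the region
$t\in T$, $|s|\leq1/y$, we therefore have $\Im z(t,s)=y+O(1)$, and the
derivatives of $E$ of order $j$ in $(t,s)$ are $O(y^je^{-2\pi y})$. By
(\ref{near}), all derivatives of $W=V+E$ of orders $1$ to $5$ are
$O(e^{-6y})$ there.

It follows that, in this region, $\ell$ is strictly concave in $s$, and
$\ell_s=-\tan s+W_s$ has a unique zero $s(t)$. By implicit differentiation,
$s(t)$ and its first three derivatives are $O(e^{-6y})$. Put
$P(t)=\ell(z(t,s(t)))$. Then
\[
P'(t)=W_t(t,s(t))=W_t(t,0)+s(t)\int_0^1W_{ts}(t,vs(t))\,dv.
\]
The last term and its first three derivatives are $O(e^{-12y})$. Also,
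$V_t(t,0)=g(t)$. The term $-2\Re q$ of $E$ produces the sine in (\ref{P}),
and the rest of the series (\ref{split}) can be absorbed in $r$, because
$4\pi>12$. This proves (i).

By concavity in $s$, the point $z(t,s(t))$ is a mode if and only if $t$ is
a local maximum point of $P$. Its distance from $z(t)$ is
$O(ye^{-6y})<1/20$. Finally, let $z=z(t,s)$ be any mode with
$\lambda_0\leq\lambda\leq\Lambda$. Since
$\omega_z(a)/\omega_z(b)=-e^{2is}$, (\ref{bary}) and (\ref{near}) give
\[
2|\sin s|=|\omega_z(a)+\omega_z(b)|=O(e^{-6\lambda}).
\]
Hence $y(t)=\lambda(1+O(e^{-6\lambda}))$. So $t\in T$ and $|s|<1/y$, and
therefore $s=s(t)$.
\end{pr}

\begin{lem}
\label{lem.7}
Let $J\subset T$ be an interval of width $H$.
\smallskip

\noindent
{\rm (i)} If $J\subset T^*$, then $P$ has at most $H+O(1)$ local maxima
in $J$.
\smallskip

\noindent
{\rm (ii)} If $|g|\leq ye^{-2\pi y}$ on $J$, then $P$ has at least
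$H-O(1)$ local maxima in $J$.
\end{lem}
\begin{pr}{Proof}
(i) We remove the unknown function $g$ by a differential operator. By
(\ref{g}), $g'$ is either identically zero or everywhere negative. Put
$p=0$ in the first case and $p=g''/g'$ in the second. Since
$|g''|\leq2|g'|$ and $|g'''|\leq4|g'|$, both $p$ and $p'$ are bounded.
Writing $q=e^{2\pi iz(t)}$, we have $P'=g-2\Re q'+r$, and so
\[
G:=P'''-pP''=-2\Re(q'''-pq'')+r''-pr'
=-2\Re\big\{(2\pi iz')^3q\,(1+\beta)\big\}.
\]
Here $\beta$ is a complex function with $\beta,\beta'=O(1/y)$, because
$|z'|=y$, the higher derivatives of $z$ are $O(y)$, and
$|q|=e^{-2\pi y}$. Thus $G$ vanishes exactly where
\[
\psi=2\pi x-3\alpha+\arg(1+\beta)
\]
is a multiple of $\pi$. On $T^*$ we have $y^2=(x-a)(b-x)\geq R/20$, whence
\[
\psi'=\Big(2\pi-\frac3y\Big)\frac{y^2}{R}+O(1/y)>0.
\]
So $G$ has at most $2H+O(1)$ zeros in $J$. Now $G$ equals $P'''$ in the
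first case and $g'\,(P''/g')'$ in the second. Two applications of Rolle's
theorem show that $P'$ has at most $2H+O(1)$ zeros. Between any two local
maxima there is a local minimum, and (i) follows.

(ii) By (\ref{P}), $P'>0$ where $2\pi x-\alpha\equiv\pi/2$, and $P'<0$
where $2\pi x-\alpha\equiv3\pi/2$, modulo $2\pi$. Since $|\alpha|<\pi/2$,
there are at least $H-O(1)$ disjoint subintervals of $J$ with $P'>0$ at the
left end and $P'<0$ at the right end.
\end{pr}

\begin{pr}{Proof of Theorem \ref{theo.3}}
Call a mode {\it exceptional} if $\lambda\leq\lambda_0$, or if it lies in a
strip $S_k$ with $w_k\geq2/5$. There are at most two such strips, so by
Theorem \ref{theo.2} and Lemma \ref{lem.5}(i) there are $O(1)$ exceptional
modes. Under (\ref{near}), $S_a$ and $S_b$ are among these strips. By Lemma
\ref{lem.6}(ii), every nonexceptional mode with $\lambda\leq\Lambda$ then
comes from a local maximum of $P$ in $T^*$.
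\medskip

{\it Balanced samples.} Here $\varepsilon=0$ and $g\equiv0$, and $\Lambda$
may be taken arbitrarily large. The width of $T^*$ is at most $2R$, and $T$
is an interval (possibly empty) of width at least $2R-2\lambda_0$. Lemma
\ref{lem.7} gives (iii).
\medskip

{\it The lower bound.} Consider the samples in (ii), with $a=-R$, $b=R$ and
$\Lambda=R$. For large $n$ we have $\varepsilon\leq2/n\leq e^{-6R}$, and
$T$ is an interval of width $2L+O(1)$. If $n$ is odd, then $g=-x/(nR)$. If
$n$ is even, then $t_{\pm(R+1)}=\pm\tau$ with $\tau=\log(2R+1)$, and
\[
|g|=\frac{2|\sinh2t|}{n(\cosh2t+\cosh2\tau)}
\leq\frac{|\sinh2t|}{nR^2}=\frac{2|x|}{nRy^2}.
\]
In both cases, $|g|\leq2|x|\,y^{3/2-\gamma}/(nR)$. The function
$y^{1/2-\gamma}e^{\pi y}$ increases for $y\geq1$. Also,
$y\leq R-x^2/(2R)$, so that $|x|e^{\pi y}\leq\sqrt R\,e^{\pi R}$. Therefore,
on $T$,
\[
\frac{|g|}{ye^{-2\pi y}}
\leq\frac{2}{nR}\,\big(|x|e^{\pi y}\big)\big(y^{1/2-\gamma}e^{\pi y}\big)
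\leq\frac{2e^{2\pi R}}{nR^\gamma}
\leq2e^{-4\pi}\Big(\frac{\log n}{R}\Big)^\gamma<1,
\]
since $\log n\leq7R$ for large $n$. By Lemmas \ref{lem.7}(ii) and
\ref{lem.6}(ii), there are at least $2L-O(1)$ modes.
\medskip

{\it The upper bound.} Take a sample that is not balanced, and any $m+1$ of
its nonexceptional modes, $m\geq1$. We must show that $m\leq2L+O(1)$.
Discard one with the largest $\lambda$, and let $\Lambda$ be the largest
$\lambda$ among the others. Lemma \ref{lem.5}(ii) provides $a<b$ satisfying
(\ref{near}), and $P$ has at least $m$ local maxima in $T^*$.

For any $Y>0$, the width of $\{y\leq Y\}$ is $2R$ if $Y\geq R$, and
$2R-2\sqrt{R^2-Y^2}\leq2Y^2/R$ otherwise. By Lemma \ref{lem.7}(i),
\be
\label{crude}
m\leq\min\Big\{2R,\ \frac{2(\Lambda+1)^2}{R}\Big\}+O(1)\leq2\Lambda+O(1).
\ee
Since the sample is not balanced, $\varepsilon\geq1/n$, and so
$\Lambda\leq(\log n)/6\leq1.05L$. In particular $M(n)$ is finite, and we
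may assume that $n$ is large. If $R\leq L$ or $R\geq2L$, the first
inequality in (\ref{crude}) already gives the result.

Let $R=L+\Delta$ with $0<\Delta<L$. The set $\{y\leq L\}$ has width
\be
\label{low}
2L+2\Delta-2\sqrt{\Delta(2L+\Delta)}\leq2L-0.8\sqrt{\Delta L}.
\ee
By (\ref{P}), all zeros of $P'$ outside this set belong to
\[
J=\{t:\ y>L,\ |g|\leq13Le^{-2\pi L}\},
\]
which is an interval, because $g$ is monotone. On $J$ we have $|t|\leq2$
and $n|g|=O(L^{1-\gamma})$; in particular, $n|g|\leq1/2$. We claim that,
for an absolute constant $c>0$,
\be
\label{curv}
-ng'\geq cL^{3/2-\gamma}\quad\mbox{on }J.
\ee

Suppose that $n$ is even and $J$ is not empty. Some observation $k$ differs
from $a$ and $b$, for otherwise $n|g|=n|w_b-w_a|\geq1$. Since $k$ is an
integer, $|t_k|\leq\log(2R+1)$. Hence
\[
-ng'\geq\sech^2(t-t_k)\geq e^{-4}(2R+1)^{-2},
\]
which gives (\ref{curv}).

Suppose that $n$ is odd, and put $v_j=\tanh(t-t_{X_j})$, $j=1,\ldots,n$.
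Replacing each $v_j$ by a nearest element of $\{-1,1\}$ turns their sum
into an odd integer. Thus,
\[
1\leq\Big|\sum_jv_j\Big|+\sum_j(1-|v_j|)
\leq\Big|\sum_jv_j\Big|+\sum_j(1-v_j^2)=n|g|-ng'.
\]
So $-ng'\geq1/2$ on $J$, and (\ref{curv}) holds again.

From (\ref{curv}) and $n|g|=O(L^{1-\gamma})$, the length of $J$ is
$O(L^{-1/2})$. As $x'\leq R<2L$, its width is at most $C\sqrt L$, with $C$
absolute. Apply Lemma \ref{lem.7}(i) to the at most four intervals that
make up $T^*\cap\{y\leq L\}$ and $T^*\cap J$. With (\ref{low}) and
(\ref{crude}), we obtain
\[
m\leq2L+\min\big\{2\Delta,\ (C-0.8\sqrt\Delta)\sqrt L\big\}+O(1).
\]
The minimum is negative if $\Delta>2C^2$, and at most $4C^2$ otherwise.
Hence $m\leq2L+O(1)$. Together with the lower bound, this proves (i)
and (ii).
\end{pr}

\begin{rem}\rm
Theorem \ref{theo.3} describes the worst case, and its proof shows how
special that case is. For a sample that is not balanced, let
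$\varepsilon_*$ be the least value of $|w_a-1/2|+|w_b-1/2|$ over $a\neq b$.
By (\ref{near}) and (\ref{crude}), the number of modes is at most
$\frac13\log(1/\varepsilon_*)+O(1)$, whatever the sample size. So a sample
with many modes is exponentially close to a balanced one.
\end{rem}

\begin{rem}\rm
Theorem \ref{theo.2} rests on compactness, so we have no numerical value
for the $O(1)$ terms in Theorem \ref{theo.3}. We have also not found the
best constant in Theorem \ref{theo.1}. By Example \ref{ex.1}, it lies
between $1/10$ and $10/21$.
\end{rem}

\end{document}
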